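# A SHORT PROOF OF THE THRESHOLDING THEOREM FOR CONTINUOUS MAX-FLOW WITH ORDERED LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns total variation labeling on a bounded open set, with finitely many equally spaced labels, a constant regularization weight and a bounded, possibly non-convex data term. The thresholding theorem of Bae, Yuan, Tai and Boykov turns any saddle point of their continuous max-flow model into globally optimal labelings. The relaxed layer functions may be cut at any common level in $(0,1]$. They may also be cut at nondecreasing levels, provided that consecutive relaxed layers differ almost everywhere on the set where the cut separates them. We prove this directly from the definition of total variation, by forming a pointwise convex combination of two test fields. The proof needs no induction over the layers, no coarea formula and no Gauss–Green formula on level sets. It also gives the exact excess energy for every nondecreasing choice of levels. An example shows that the printed form of the proviso needs a correction of notation. An appendix, not needed for the main proof, establishes max-flow/min-cut duality and the existence of saddle points with bounded measurable flows.

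**Key words.** multilabeling, continuous max-flow / min-cut, convex relaxation, total variation, thresholding

**AMS subject classifications.** 49N15, 49Q20, 68U10

## 1. Introduction

In segmentation and stereo reconstruction, each point of an image is assigned a label, such as a region number or a depth. When the labels are ordered, a standard model is

$$\min_{u:\,\Omega\to\{\ell_1,\dots,\ell_n\}}\ \int_\Omega\rho(u(x),x)\,dx+\alpha\int_\Omega|\nabla u|. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^m$ is nonempty, bounded and open, $n\ge2$, and the costs $\rho_i=\rho(\ell_i,\cdot)$ are bounded and measurable. As in [4, Section 3], the weight $\alpha>0$ is constant and $\ell_{i+1}-\ell_i=1$. Although (1.1) is not convex, its discrete counterpart is solved exactly by a minimum cut in the layered graph of Ishikawa [10].

**1.1. Convex Relaxation and Thresholding.** Flows and cuts in a continuous domain go back to Strang [15]. For two labels, Chan, Esedoḡlu and Nikolova [8] deduced from the coarea formula that almost every level set of a relaxed minimizer is globally optimal. For the passage to every level, see [5] and the discussion in [11, Section 1.1]. Pock et al. [14, 13] treated ordered labels by lifting the problem to one more dimension. Yuan, Bae and Tai [16] gave a max-flow formulation of the two-label problem.

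**1.2. Thresholding with Several Levels.** Bae, Yuan, Tai and Boykov [4] built a continuous version of Ishikawa's network, with $n-1$ copies of $\Omega$ as layers. Their main theorem [4, Proposition 3.2] says that thresholding a saddle point yields a global minimizer of (1.1) whose energy equals the maximal flow. It allows every level in $(0,1]$ and, under an extra condition, different levels in different layers. Their proof is an induction over the layers. Each step uses the fact that the optimal flux out of a level set equals $\alpha$ times its perimeter.

**1.3. Motivations and Contributions.** This flux identity is the analytic difficulty of the theorem. Identities of its kind are usually derived from the coarea formula, or from pairings and normal traces of vector fields [2, 7, 9]. The purpose of this note is to show that two integrations by parts with smooth functions suffice.

- We prove the flux identity, for every level, from the definition of total variation (Proposition 3.1).
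- We deduce the thresholding theorem from one identity for the duality gap, which treats all layers and both kinds of thresholds together (Proposition 3.2). For nondecreasing thresholds, this gives a necessary and sufficient condition for optimality.
- We show that the extra condition in [4] must be imposed on the relaxed layers, which is how the proof there uses it. With the thresholded layers in their place, as printed, the claim for unequal thresholds is false (Section 3.4).

Sections 3.1–3.3 contain the whole proof and use only calculus, mollification and dominated convergence. Section 4 compares it with earlier arguments and identifies the borrowed ideas. Appendix A proves the accompanying duality statement [4, Proposition 3.1].

## 2. Related Works

This section recalls the models of [4] and fixes the function spaces. Integrals without a domain are over $\Omega$, and pointwise relations hold almost everywhere.

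**2.1. Layer Functions and the Min-Cut Model.** Let $\mathcal T=\{\xi\in C_c^\infty(\Omega;\mathbb R^m):|\xi|\le\alpha\}$ be the set of *test fields*. By the definition of total variation,

$$J(v):=\alpha\int|\nabla v|=\sup_{\xi\in\mathcal T}\int v\operatorname{div}\xi\ \in[0,\infty]. \tag{2.1}$$

Every $\lambda=(\lambda_1,\dots,\lambda_{n-1})\in L^\infty(\Omega)^{n-1}$ is completed by $\lambda_0=1$ and $\lambda_n=0$. The *min-cut model* minimizes

$$E^D(\lambda)=\sum_{i=1}^n\int(\lambda_{i-1}-\lambda_i)\rho_i+\sum_{i=1}^{n-1}J(\lambda_i) \tag{2.2}$$

over the convex set $B=\{\lambda:\ 1\ge\lambda_1\ge\dots\ge\lambda_{n-1}\ge0\}$. The *binary problem* minimizes $E^D$ over the $\{0,1\}$-valued elements of $B$. This is problem (3.10) of [4], the form that (1.1) takes in the layer functions $\lambda_i=\mathbf 1_{\{u>\ell_i\}}$.

**2.2. The Max-Flow and Primal-Dual Models.** The spatial flows range over a class $Q$ of vector fields with $|q|\le\alpha$ and $\operatorname{div}q\in L^1(\Omega)$. As in [4, (3.23)], the model requires that this class represent the total variation:

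$$\sup_{q\in Q}\int v\operatorname{div}q=J(v)\qquad\text{for all }v\in L^\infty(\Omega). \tag{2.3}$$

We allow any such class, smooth or not. For $Q=\mathcal T$, (2.3) is the definition (2.1). The fields with no flux through $\partial\Omega$ are another choice, as are the smooth ones among them (see Appendix A).

A pair $(p,q)$ is *admissible* if $p_i\in L^1(\Omega)$ and $p_i\le\rho_i$ for $1\le i\le n$, and $q_i\in Q$ for $1\le i\le n-1$. The *max-flow model* maximizes $E^P(p)=\int p_1$ over the admissible pairs that satisfy the conservation law

$$\operatorname{div}q_i-p_i+p_{i+1}=0,\qquad i=1,\dots,n-1. \tag{2.4}$$

Its Lagrangian is

$$\begin{aligned}E(p,q;\lambda)&=\int p_1+\sum_{i=1}^{n-1}\int\lambda_i(\operatorname{div}q_i-p_i+p_{i+1})\\&=\sum_{i=1}^n\int(\lambda_{i-1}-\lambda_i)p_i+\sum_{i=1}^{n-1}\int\lambda_i\operatorname{div}q_i.\end{aligned} \tag{2.5}$$

An optimal primal-dual pair, or *saddle point*, consists of an admissible $(p^*,q^*)$ and a $\lambda^*\in L^\infty(\Omega)^{n-1}$ such that

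$$E(p,q;\lambda^*)\le E(p^*,q^*;\lambda^*)\le E(p^*,q^*;\lambda) \tag{2.6}$$

for all admissible $(p,q)$ and all $\lambda\in L^\infty(\Omega)^{n-1}$.

## 3. From Saddle Points to Global Minimizers

**3.1. Saturated Flows.** Let $(p^*,q^*;\lambda^*)$ be a saddle point. The affine function $E(p^*,q^*;\cdot)$ has a minimum on a vector space, so it is constant:

$$E(p^*,q^*;\lambda)=E^P(p^*)\qquad\text{for all }\lambda. \tag{3.1}$$

In particular $(p^*,q^*)$ satisfies (2.4), and it is a maximal flow by the left inequality in (2.6).

Now change one flow at a time in that inequality, using the second line of (2.5). Lowering $p_i^*$ by $1$ on $\{\lambda_{i-1}^*<\lambda_i^*\}$ shows that this set is null, so $\lambda^*\in B$. Replacing $p_i^*$ by $\rho_i$ gives $\int(\lambda_{i-1}^*-\lambda_i^*)(\rho_i-p_i^*)\le0$, where the integrand is nonnegative. Hence

$$p_i^*=\rho_i\quad\text{on }\{\lambda_{i-1}^*\ne\lambda_i^*\},\qquad i=1,\dots,n. \tag{3.2}$$

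Varying $q_i$ and using (2.3) gives

$$\int\lambda_i^*\operatorname{div}q_i^*=J(\lambda_i^*),\qquad i=1,\dots,n-1. \tag{3.3}$$

**3.2. Saturation on Level Sets.** The next proposition passes (3.3) on to every level set.

**PROPOSITION 3.1.** *Let $g\in L^1(\Omega)$ satisfy $\int vg\le J(v)$ for all $v\in L^\infty(\Omega)$. If equality holds for $v=u\in L^\infty(\Omega)$, then it holds for $v=\mathbf 1_{\{u\ge t\}}$, for every $t\in\mathbb R$.*

*Proof.* Let $\varphi,\psi$ be smooth nondecreasing functions on $\mathbb R$ with $\varphi(s)+\psi(s)=s$, and let $\xi,\eta\in\mathcal T$. Extend $u$ by zero and put $u_\delta=\kappa_\delta*u$, where $\kappa_\delta\ge0$ is an even mollifier supported in the ball of radius $\delta$. The field

$$\zeta=\varphi'(u_\delta)\,\xi+\psi'(u_\delta)\,\eta$$

is at each point a convex combination of $\xi$ and $\eta$, and it vanishes outside their supports. So $\kappa_\delta*\zeta\in\mathcal T$ for small $\delta$. Two integrations by parts give

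$$\int\big(\varphi(u_\delta)\operatorname{div}\xi+\psi(u_\delta)\operatorname{div}\eta\big)=-\int\nabla u_\delta\cdot\zeta=\int u\operatorname{div}(\kappa_\delta*\zeta)\le J(u). \tag{3.4}$$

Let $\delta\to0$, using that $\varphi,\psi$ are Lipschitz and $u_\delta\to u$ in $L^1$. Taking suprema over $\xi$ and $\eta$ yields $J(\varphi(u))+J(\psi(u))\le J(u)$. Since $J(u)=\int ug$ and $J(\psi(u))\ge\int\psi(u)g$, it follows that

$$J(\varphi(u))\le\int\varphi(u)\,g. \tag{3.5}$$

Choose smooth nondecreasing functions $h_j$ equal to $0$ on $(-\infty,t-1/j]$ and to $1$ on $[t,\infty)$. Applying (3.5) to $\varphi=h_j/\max h_j'$ and cancelling the constant gives

$$\int h_j(u)\operatorname{div}\xi\le\int h_j(u)\,g\qquad\text{for all }\xi\in\mathcal T.$$

By dominated convergence, the same holds with $\mathbf 1_{\{u\ge t\}}$ in place of $h_j(u)$. Thus $J(\mathbf 1_{\{u\ge t\}})\le\int_{\{u\ge t\}}g$. The reverse inequality holds by hypothesis. $\square$

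**3.3. Exactness of Thresholding.** We can now prove the theorem of [4], together with a formula for the excess energy.

**PROPOSITION 3.2.** *Let $(p^*,q^*;\lambda^*)$ be any saddle point, and let $0<t_1\le\dots\le t_{n-1}\le1$. Put*

$$S_i=\{\lambda_i^*\ge t_i\}\quad(1\le i\le n-1),\qquad S_0=\Omega,\qquad S_n=\emptyset,\qquad\lambda_i^t=\mathbf 1_{S_i}.$$

*Then $\lambda^t\in B$, the binary problem has minimum value $E^P(p^*)$, and*

$$E^D(\lambda^t)-E^P(p^*)=\sum_{k=2}^{n-1}\int_{Z_k}(\rho_k-p_k^*),\qquad Z_k=\{t_{k-1}\le\lambda_{k-1}^*=\lambda_k^*<t_k\}. \tag{3.6}$$

*In particular, $\lambda^t$ is a global minimizer of the binary problem, with $E^D(\lambda^t)=\int p_1^*$, if all thresholds are equal. More generally, this holds if for every $k\in\{2,\dots,n-1\}$ with $t_{k-1}<t_k$,*

$$\lambda_{k-1}^*\ne\lambda_k^*\quad\text{a.e. on }S_{k-1}\setminus S_k. \tag{3.7}$$

*Proof.* By (3.1), subtracting (2.5) from (2.2) gives, for every $\lambda\in B$,

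$$E^D(\lambda)-E^P(p^*)=\sum_{k=1}^n\int(\lambda_{k-1}-\lambda_k)(\rho_k-p_k^*)+\sum_{i=1}^{n-1}\Big(J(\lambda_i)-\int\lambda_i\operatorname{div}q_i^*\Big). \tag{3.8}$$

Every term is nonnegative, so $E^D\ge E^P(p^*)$ on $B$.

The $\lambda_i^*$ are nonincreasing in $i$ and the $t_i$ are nondecreasing. Hence the sets $S_i$ are nested and $\lambda^t\in B$. Insert $\lambda^t$ in (3.8). The second sum vanishes by Proposition 3.1 with $g=\operatorname{div}q_i^*$ and $u=\lambda_i^*$, whose hypotheses follow from (2.3) and (3.3). By (3.2), the $k$-th term of the first sum is the integral of $\rho_k-p_k^*$ over

$$(S_{k-1}\setminus S_k)\cap\{\lambda_{k-1}^*=\lambda_k^*\}.$$

This set is empty for $k=1$ because $t_1\le1$, and for $k=n$ because $t_{n-1}>0$. For the other $k$ it is $Z_k$. This proves (3.6).

Finally, $Z_k$ is empty if $t_{k-1}=t_k$, and it is null under (3.7). In the stated cases $\lambda^t$ therefore attains the lower bound $E^P(p^*)$. Equal thresholds can always be chosen, so this bound is the minimum value. $\square$

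By (3.6), a nondecreasing choice of thresholds is optimal *if and only if* $p_k^*=\rho_k$ almost everywhere on each $Z_k$.

**3.4. The Condition for Unequal Thresholds.** Condition (3.25) of [4] is printed as $\lambda_{k-1}^t\ne\lambda_k^t$ on $S_{k-1}\setminus S_k$. This is always true, since the two sides equal $1$ and $0$ there. The proof in [4] uses the condition to obtain $p_k^*=\rho_k$ from a strict inequality between the *relaxed* layers, so the intended condition is (3.7).

The correction is necessary. Take $n=3$ and constant costs $(\rho_1,\rho_2,\rho_3)=(0,1,0)$. Then $p^*=0$, $q^*=0$, $\lambda^*=(\frac12,\frac12)$ is a saddle point, because

$$E(p,q;\lambda^*)\le E^D(\lambda^*)=0=E(0,0;\lambda).$$

The thresholds $(\frac14,\frac34)$ give $\lambda^t=(1,0)$. Its energy is $|\Omega|>0$, while the minimum is $0$.

## 4. Comparisons to Earlier Proofs

**4.1. The Proof of Bae et al. [4].** That proof introduces an auxiliary energy for each layer and shows inductively that all of them equal the maximal flow. It takes the flux identity from [3, Proposition 4], or alternatively from the Gauss theorem and the value of $q_i^*$ along the normal to $\partial S_i$. Here the induction is replaced by (3.8), which is the usual complementary slackness identity of linear programming. The flux identity is proved in full, and the boundary of $S_i$ never appears.

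**4.2. Proofs by the Coarea Formula.** The method of [8, 14, 13] writes the relaxed energy as an average of the energies of level sets. It gives almost every common threshold, and a further limit gives every common threshold. Unequal thresholds do not occur in the average and need an additional argument.

If the coarea formula is granted, this is also a short route to the case of equal thresholds. The work then lies in the inequality $\int_{\mathbb R}J(\mathbf 1_{\{u\ge t\}})\,dt\le J(u)$. Its usual proof combines a global approximation theorem for functions of bounded variation, a separate argument for regular functions, and a limit under the integral over levels (see [1, Theorems 3.9 and 3.40]). The single computation (3.4) replaces that chain, and no exceptional levels arise.

**4.3. Proofs by Truncation and Pairings.** The statement of Proposition 3.1 is known in several forms; see [7, Section 1 and Proposition 3.1]. The idea of splitting a function into monotone pieces and rescaling a thin piece to an indicator function comes from Bombieri, De Giorgi and Giusti [6, Theorem 1], who justify the splitting by the coarea formula. The closest recent work is that of Górny [9] on functions of least gradient. It replaces that step by truncation properties of the Anzellotti pairing [2], and shows that one field calibrates all superlevel sets.

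We keep the splitting and rescaling of [6]. The inequality $J(\varphi(u))+J(\psi(u))\le J(u)$ is also classical. The simplification lies in obtaining it by mixing two test fields, so that neither the derivative of $u$ as a measure nor its pairing with a flow has to be constructed.

## 5. Conclusions

The thresholding theorem of [4] follows from complementary slackness and from the fact that a smooth pointwise convex combination of test fields is a test field. The argument applies to every saddle point and requires no regularity of the level sets. For nondecreasing thresholds, optimality is lost exactly when, on a set of positive measure, the cut separates two equal relaxed layers joined by an unsaturated flow.

## Appendix A. Duality and Existence of Saddle Points

Proposition 3.2, like its original, starts from a saddle point. We show here that the two models have the same value, and that saddle points exist once non-smooth flows are admitted. The method is classical convex duality (compare [15]), combined with an exact penalty (compare [8]). Besides the chain rule for maxima and minima in $W^{1,1}$, this appendix uses two standard results.

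- *Smooth approximation* [1, Theorem 3.9]. If $v\in L^1(\Omega)$ and $J(v)<\infty$, there are smooth $v_j\in W^{1,1}(\Omega)$ with $v_j\to v$ in $L^1$ and $\alpha\int|\nabla v_j|\to J(v)$.
- *The Hahn–Banach theorem in the form of Mazur and Orlicz* [12]. If $F$ is a real-valued sublinear functional on a real vector space and $A$ is a nonempty convex subset, there is a linear $\Lambda\le F$ with $\inf_A\Lambda=\inf_AF$.

Let $Q_0$ consist of the measurable fields with $|q|\le\alpha$, $\operatorname{div}q\in L^1(\Omega)$ and no flux through $\partial\Omega$, in the sense that

$$\int v\operatorname{div}q=-\int q\cdot\nabla v\qquad\text{for all }v\in W^{1,1}(\Omega)\cap L^\infty(\Omega).$$

Given a bounded $v$ with $J(v)<\infty$, apply this to the approximations $v_j$ truncated at $\pm\|v\|_\infty$. Passing to an almost everywhere convergent subsequence gives $\int v\operatorname{div}q\le J(v)$. Hence every class $Q$ with $\mathcal T\subset Q\subset Q_0$ satisfies (2.3).

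**PROPOSITION A.1.** *The minimum $\mu=\min_BE^D$ is attained. If $\mathcal T\subset Q\subset Q_0$, the supremum in the max-flow model equals $\mu$. For $Q=Q_0$ it is attained by a bounded flow, which forms a saddle point with every minimizer of $E^D$ on $B$.*

*Proof.* The set $B$ is weakly compact in $L^2(\Omega)^{n-1}$. The functional $E^D$ is finite at $0$, and it is weakly lower semicontinuous by (2.1). So minimizers exist. Let $\lambda^*$ be any of them.

*Removing the order constraint.* Put $K=\sum_{i=1}^{n-1}\|\rho_{i+1}-\rho_i\|_\infty$ and $s^-=\max(-s,0)$. On $L^1(\Omega)^n\times L^1(\Omega;\mathbb R^m)^{n-1}$, define the continuous sublinear functional

$$F(a,b)=\sum_{i=1}^n\int(\rho_ia_i+Ka_i^-)+\alpha\sum_{i=1}^{n-1}\int|b_i|.$$

Let $A$ be the affine set of pairs with $a_i=v_{i-1}-v_i$ and $b_i=\nabla v_i$, where $v_1,\dots,v_{n-1}\in W^{1,1}(\Omega)$, $v_0=1$ and $v_n=0$. We claim that $F\ge\mu$ on $A$.

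Sort $v_1,\dots,v_{n-1}$ pointwise in decreasing order and truncate to $[0,1]$, obtaining $w\in B$. Sorting is a fixed finite sequence of replacements of two functions by their maximum and minimum. Therefore $\sum_i|\nabla w_i|\le\sum_i|\nabla v_i|$. With $d=\sum_{i=1}^na_i^-$, we have

$$v_j\ge v_i-d\quad(0\le j\le i),\qquad v_j\le v_i+d\quad(i\le j\le n).$$

Thus the $i$-th largest of $v_1,\dots,v_{n-1}$ lies within $d$ of $v_i$. The cases $j=0$ and $j=n$ show that truncation preserves this, so $|w_i-v_i|\le d$. Since $\sum_i\rho_ia_i=\rho_1+\sum_{i=1}^{n-1}(\rho_{i+1}-\rho_i)v_i$, we obtain $\mu\le E^D(w)\le F(a,b)$.

*Constructing the flow.* Choose a linear $\Lambda\le F$ with $\Lambda\ge\mu$ on $A$. It is continuous, so

$$\Lambda(a,b)=\sum_{i=1}^n\int p_i^*a_i-\sum_{i=1}^{n-1}\int q_i^*\cdot b_i$$

with bounded $p_i^*$ and $q_i^*$. The inequality $\Lambda\le F$ gives $p_i^*\le\rho_i$ and $|q_i^*|\le\alpha$. On $A$,

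$$\Lambda(a,b)=\int p_1^*+\sum_{i=1}^{n-1}\int\big(v_i(p_{i+1}^*-p_i^*)-q_i^*\cdot\nabla v_i\big)\ge\mu.$$

Each term of the sum is linear in $v_i$ and bounded below, so it vanishes identically. Hence $\operatorname{div}q_i^*=p_i^*-p_{i+1}^*$, $q_i^*\in Q_0$ and $E^P(p^*)\ge\mu$. For all $(p,q)$ admissible with respect to $Q_0$ and all $\lambda$, we now have

$$E(p,q;\lambda^*)\le E^D(\lambda^*)=\mu\le E^P(p^*)=E(p^*,q^*;\lambda).$$

Taking $(p,q;\lambda)=(p^*,q^*;\lambda^*)$ shows that $E^P(p^*)=\mu$. The same chain then gives (2.6), and it shows that every admissible flow satisfying (2.4) has value at most $\mu$.

*Smaller classes of flows.* It remains to approach $\mu$ with spatial flows in $\mathcal T$. Each $\operatorname{div}q_i^*$ lies in the $L^1$-closure of the convex set $\operatorname{div}\mathcal T$. Otherwise a separating $v\in L^\infty(\Omega)$ would satisfy $\int v\operatorname{div}q_i^*>J(v)$. Given $\xi_1,\dots,\xi_{n-1}\in\mathcal T$, put

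$$p_1=\min_{1\le k\le n}\Big(\rho_k+\sum_{i<k}\operatorname{div}\xi_i\Big),\qquad p_k=p_1-\sum_{i<k}\operatorname{div}\xi_i.$$

Then $(p,\xi)$ is admissible and satisfies (2.4). As $\operatorname{div}\xi_i\to\operatorname{div}q_i^*$ in $L^1$, the function $p_1$ tends in $L^1$ to $\min_k(\rho_k+p_1^*-p_k^*)\ge p_1^*$. The supremum is therefore $\mu$. $\square$

With $Q=Q_0$, Proposition 3.2 thus applies to every minimizer of the min-cut model.
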